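# A Short Proof That Supervised Learning of Bayesian Network Parameters Is a Concave Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network that is used for classification is naturally fitted by maximizing its supervised (conditional) likelihood. Wettig, Grünwald, Roos, Myllymäki and Tirri showed that, under a condition on the graph, the model can be reparameterized so that the logarithm of this likelihood is concave. The hard part is to show that the new parameters describe exactly the same classifiers. We prove this by a one-line identity between sums of sets, with no renormalization procedure to define or verify. The same identity shows that every stationary point in the standard parameterization is a global maximum. We also prove that the condition on the graph is necessary for the two models to coincide.

## 1 Introduction

When a Bayesian network serves to predict one variable from the others, its parameters are best judged by the conditional likelihood of that variable. The logarithm of this likelihood need not be concave in the entries of the probability tables. Wettig *et al.* (2002) remove the difficulty by taking logarithms of the entries and dropping the requirement that probabilities sum to one. Their result has two halves. The log-likelihood of the resulting 'L-model' is concave (their Theorems 2 and 4). And under a condition met by Naive Bayes (NB) and tree-augmented Naive Bayes (TAN), the L-model contains exactly the classifiers of the network (their Theorems 1 and 3). See also (Wettig *et al.*, 2003; Roos *et al.*, 2005).

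We prove both halves in full generality. The first already has a standard proof of a few lines, which we include and do not claim to improve. Our simplification concerns the second, which is what makes concavity a statement about Bayesian networks. The simplest earlier argument we know is that of Guo *et al.* (2005), who streamline the original proof into a bottom-up sweep that normalizes each table and compensates in another. We keep the observation behind both arguments, that the normalizer of a table depends only on the parents. But instead of following the normalizers through the network, we note that they lie in a vector space, and adding them to that space does not change it.

Naive Bayes serves as an example throughout. Sections 2 and 3 define the two models. Section 4 proves that they are equal, and Section 5 proves concavity and draws the consequence for stationary points. Section 6 compares the proof with earlier ones. Section 7, which the main proof does not use, gives the converse, and Section 8 concludes.

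## 2 The Supervised Network Model

Let $\mathcal B$ be a directed acyclic graph on variables $X_0,\dots,X_{M'}$, where $X_j$ has values in $\{1,\dots,n_j\}$. Write $Pa_j$ for the set of indices of the parents of $X_j$. The class variable is $X_0$. We fix a topological order of $\mathcal B$ and name the children of $X_0$, in that order, $X_1,\dots,X_M$.

We work with real functions of the full configuration $x=(x_0,x_{-0})$, and use three kinds of vector spaces:

- $W$, the functions that do not depend on $x_0$;
- $U_j$, the functions that depend only on $x_{Pa_j}$;
- $V_j$, the functions that depend only on $x_j$ and $x_{Pa_j}$.

For sets of functions, $F+G$ means $\{f+g: f\in F,\ g\in G\}$.

Every function $s$ defines a conditional distribution of the class,

$$
p_s(x):=\frac{e^{s(x)}}{\sum_{k=1}^{n_0}e^{s(k,x_{-0})}},
\qquad\text{and}\qquad p_{s+w}=p_s\quad\text{for } w\in W. \tag{1}
$$

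Its supervised log-likelihood on a sample $D$ is $S(D;s):=\sum_{d\in D}\log p_s(d)$, counting repetitions.

A network distribution is a product $\prod_{j=0}^{M'}\theta_j$ of tables $\theta_j(x)=P(x_j\mid x_{Pa_j})$. As in (Wettig *et al.*, 2002), all entries are strictly positive. Thus $\log\theta_j$ ranges over

$$
N_j:=\Big\{f\in V_j:\ \sum_{x_j}e^{f}=1\Big\}.
$$

The conditional distribution of the class is $p_s$ with $s=\sum_j\log\theta_j$. The terms with $j>M$ lie in $W$, so only $\theta=(\theta_0,\dots,\theta_M)$ matters. We write $\boldsymbol\Theta^{\mathcal B}$ for the set of these tuples. By (1), the supervised network model is

$$
\mathcal M^{\mathcal B}=\{p_s:\ s\in W+N_0+\dots+N_M\}. \tag{2}
$$

## 3 The Supervised L-Model

The L-model has an unconstrained real parameter for each entry of the tables $\theta_0,\dots,\theta_M$. Its parameter set is therefore $\boldsymbol\Theta^L:=V_0\times\dots\times V_M$. The parameter $f=(f_0,\dots,f_M)$ indexes the distribution $p_{f_0+\dots+f_M}$, with log-likelihood $S^L(D;f):=S(D;f_0+\dots+f_M)$. By (1) again,

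$$
\mathcal M^L=\{p_s:\ s\in W+V_0+\dots+V_M\}. \tag{3}
$$

The condition of Wettig *et al.* is the following.

**Condition 1** Each $j\in\{1,\dots,M\}$ has a parent $i\in\{0,\dots,M\}$ with $Pa_j\subseteq Pa_i\cup\{i\}$.

By our numbering, such a parent satisfies $i<j$.

**Example 1** *(NB and TAN).* In Naive Bayes, $Pa_0=\emptyset$ and $Pa_j=\{0\}$ for $j\ge1$. The L-parameters are the numbers $f_0(x_0)$ and $f_j(x_0,x_j)$, and Condition 1 holds with $i=0$. In TAN an attribute may have one further parent, itself a child of the class. In that case we take this parent as $i$.

## 4 The Sets $\mathcal M^{\mathcal B}$ and $\mathcal M^L$ Coincide

**Theorem 1** *For every $\mathcal B$ we have $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$. Under Condition 1, $\mathcal M^{\mathcal B}=\mathcal M^L$.*

**Proof:** The inclusion holds because $N_j\subseteq V_j$. Moreover,

$$
V_j=U_j+N_j, \tag{4}
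$$

since for $f\in V_j$ the function $u=\log\sum_{x_j}e^f$ lies in $U_j\subseteq V_j$, and $f-u\in N_j$.

Let $E_j:=W+\sum_{i<j}V_i$. For $0\le j\le M$ this vector space contains $U_j$: we have $U_0\subseteq W$, and for $j\ge1$ Condition 1 gives $U_j\subseteq V_i$ for some $i<j$. Hence

$$
E_{j+1}\;=\;E_j+V_j\;=\;E_j+U_j+N_j\;=\;E_j+N_j. \tag{5}
$$

As $E_0=W$, it follows that $E_{M+1}=W+N_0+\dots+N_M$. So (2) and (3) are the same set. $\square$

## 5 Concavity

**Theorem 2** *For every $\mathcal B$:*

*(i) The set $\boldsymbol\Theta^L$ is convex.*

*(ii) For every sample $D$, the function $S^L(D;\cdot)$ is concave on $\boldsymbol\Theta^L$, and it is not strictly concave.*

**Proof:** Item (i) holds because $\boldsymbol\Theta^L$ is a vector space. For (ii) we use the description of log-sum-exp that is customary in geometric and conic programming. For a data vector $d$ and a real number $t$,

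$$
t\le\log p_s(d)\quad\Longleftrightarrow\quad\sum_{k=1}^{n_0}\exp\big(t+s(k,d_{-0})-s(d)\big)\le1 .
$$

A sum of exponentials of linear forms is convex, so these pairs $(s,t)$ form a convex set. That is, $\log p_s(d)$ is concave in $s$. Summing over $D$ shows that $S(D;\cdot)$ is concave, and so is its composition $S^L(D;\cdot)$ with a linear map. By (1), adding a constant to $f_0$ leaves $S^L$ unchanged, so concavity is not strict. $\square$

This completes the proof of Theorems 1–4 of Wettig *et al.* (2002).

For Naive Bayes, those authors also sketch a topological argument that excludes non-global local maxima in the *standard* parameterization (their Proposition 2). Identity (5) gives more, because it uses nothing about $N_j$ except (4). The set $\boldsymbol\Theta^{\mathcal B}$ is a product of open simplices. Call one of its points *stationary* if the supervised log-likelihood has derivative zero there in every direction within this set. Every local maximum is stationary.

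**Proposition 1** *Under Condition 1, every stationary point $\theta\in\boldsymbol\Theta^{\mathcal B}$ is a global maximum of the supervised log-likelihood.*

**Proof:** Let $T_j:=\{g\in V_j:\sum_{x_j}\theta_jg=0\}$. Subtracting from $f\in V_j$ its mean $\sum_{x_j}\theta_jf\in U_j$ shows that $V_j=U_j+T_j$. So (5) holds with $T_j$ in place of $N_j$, and

$$
E_{M+1}=W+T_0+\dots+T_M .
$$

Let $\Lambda$ be the differential of $S(D;\cdot)$ at $s=\sum_{j=0}^M\log\theta_j$. By (1) it vanishes on $W$. For $g\in T_j$ and small $|t|$, the function $\theta_j(1+tg)$ is again a table, and putting it in place of $\theta_j$ changes $s$ by $\log(1+tg)=tg+O(t^2)$. Stationarity therefore gives $\Lambda(g)=0$. Thus $\Lambda$ vanishes on $E_{M+1}$, and concavity yields

$$
S(D;s')\le S(D;s)+\Lambda(s'-s)=S(D;s)\qquad\text{for all } s'\in E_{M+1}. \qquad\square
$$

As Wettig *et al.* point out, for some samples the supremum is not attained. For these there is no stationary point at all.

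## 6 Alternative Views of the Equivalence

The inclusion $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$ says that a network classifier is a softmax regression, as observed by Heckerman and Meek (1997). We know of three earlier routes to the reverse inclusion.

**Solving for constants.** Wettig *et al.* (2002) introduce a constant for every node and parent configuration, together with maps between parent configurations. A first stage shows that the constants cancel. A second stage determines them by a loop, and shows that the loop can always proceed and never undoes its earlier steps.

**Perfect graphs.** Roos *et al.* (2005) express the condition in terms of perfect directed graphs. For such graphs one can appeal to the equivalence of directed and undirected factorizations (Lauritzen, 1996). That theorem, however, already contains the passage from arbitrary factors to probability tables, which is the point at issue.

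**A bottom-up sweep.** Guo *et al.* (2005, Section 6) describe a procedure that rescales one table and applies the inverse scaling to another. Its justification has three parts: each move preserves the product, later moves do not disturb tables already normalized, and the final move at the class table preserves the conditional distribution.

In Section 4 no table is updated, so there is no changing list of tables about which to prove invariants. The induction runs forward, treats the class like every other node, and has as its only step $E+U=E$ for a subspace $U$ of a vector space $E$. Unwinding (5) for one particular function recovers the sweep, so the gain lies in the proof and not in a new algorithm. The gain is naturally smaller over Guo *et al.* than over the original. It also extends beyond Theorem 1: because (5) does not mention probabilities, it proves Proposition 1 as well, with no need to show that a renormalization map is continuous or that equivalent parameters form a connected set.

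## 7 The Need for Condition 1

Guo *et al.* (2005, Proposition 2) state their graphical criterion as necessary as well as sufficient. Their argument for necessity is that the sweep fails, which does not exclude quite different tables with the same conditional distribution. We are not aware of an earlier complete proof, so we give one. It detects interactions by finite differences, a standard device that Varando *et al.* (2018) also apply to classifiers.

**Theorem 3** *Suppose that every variable has at least two values. If $\mathcal M^{\mathcal B}=\mathcal M^L$, then Condition 1 holds.*

**Proof:** Fix $j\in\{1,\dots,M\}$, and let $u$ be the indicator function of the event that $x_a=1$ for all $a\in Pa_j$. Since $u\in V_j$, we have $p_u\in\mathcal M^L=\mathcal M^{\mathcal B}$. So some network distribution $P$ satisfies

$$
\prod_{i=0}^{M'}\theta_i(x)=p_u(x)\,P(x_{-0}).
$$

Let $A$ be the set of nodes before $j$ in the topological order. Then $0\in Pa_j\subseteq A$, and $p_u$ depends only on $x_{Pa_j}$. Summing out the variables outside $A$, last one first, gives

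$$
\prod_{i\in A}\theta_i(x)=p_u(x)\,P(x_{A\setminus\{0\}}).
$$

Take logarithms. Since $\log p_u\in u+W$, and $\log\theta_i\in W$ for $i>M$, we obtain

$$
u=w+\sum_{i=0}^{j-1}\log\theta_i\qquad\text{for some } w\in W. \tag{6}
$$

For a function $f$, let $\Delta f$ be the sum of $(-1)^{|\{a:\,x_a=2\}|}f(x)$ over all $x$ with $x_a\in\{1,2\}$ for $a\in Pa_j$ and $x_a=1$ otherwise. Then $\Delta u=1$. If $f$ does not depend on one of the variables in $Pa_j$, the terms cancel in pairs and $\Delta f=0$. In particular $\Delta w=0$. By (6), $\Delta\log\theta_i\ne0$ for some $i<j$. We have thus shown, for every $j\in\{1,\dots,M\}$, that

$$
Pa_j\subseteq Pa_i\cup\{i\}\qquad\text{for some } i<j. \tag{7}
$$

It remains to see that the least such $i$ is a parent of $j$. Otherwise $Pa_j\subseteq Pa_i$. Then $0\in Pa_i$, so $i\ge1$, and (7) applied to $i$ gives $i'<i$ with $Pa_j\subseteq Pa_i\subseteq Pa_{i'}\cup\{i'\}$. This contradicts the choice of $i$. $\square$

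## 8 Conclusion and Future Work

Condition 1 places every function of the parents of a node in the space spanned by the earlier tables and the class-free functions. From this, the equality of the network model and the L-model follows in one line, and concavity of the L-model becomes a statement about the network. The same line shows that stationary points in the standard parameterization are global maxima. Theorem 3 shows that the equality extends to no other graphs. We have not determined for which other graphs, if any, the conclusion of Proposition 1 still holds for every sample.
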